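# MARKOVIAN SEQUENTIAL CONTROL PROCESSES — THE NUMBER OF DECISIONS NEEDED WITH SEVERAL COSTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

We consider the controlled systems of Derman [4], with several costs in place of one. The state space $I$ is denumerable, and the initial state is called $0$. In state $i$ one of $K_i<\infty$ decisions is taken. Decision $k$ incurs a cost vector $w_{ik}\in\mathbb R^d$ and leads to state $j$ with probability $q_{ij}(k)$. The word *system* will always include the assumption that $|w_{ik}|\le W$ for some finite $W$, called a *cost bound*.

A rule $R$ may randomize and may use the whole past, and $\mathcal R$ is the class of all rules. Fix $0<\alpha<1$, write $Y_t$ and $\Delta_t$ for the state and decision at time $t$, and put

$$\psi(i,\alpha,R)=E_R\Big[\sum_{t\ge0}\alpha^t w_{Y_t\Delta_t}\,\Big|\,Y_0=i\Big],\qquad V_i=\{\psi(i,\alpha,R):R\in\mathcal R\}.$$

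We say that the system *attains* the set $V_0$. This set determines the least value of every weighted sum of the costs, and of each cost under constraints on the others.

Lemmas 1 and 2 of [4] say that $\mathcal R$ is compact and $\psi$ is continuous, so $V_i$ is compact. It is also convex [5]. The theorem of [4], applied to the costs $-u\cdot w_{ik}$, shows that the maximum of $u\cdot x$ over $V_i$ is reached by a non-randomized stationary rule. The optimality equations for these costs give

$$V_i=\operatorname{conv}\bigcup_{k=1}^{K_i}\Big(w_{ik}+\alpha\sum_j q_{ij}(k)V_j\Big),\tag{1}$$

where sums of sets are Minkowski sums.

The existence theorem of [4] requires each $K_i$ to be finite, but does not require a common bound. We ask whether this extra generality can be seen in the costs. Call a system a *$K$-system* if $K_i\le K$ for all $i$, and *deterministic* if every $q_{ij}(k)$ is zero or one. Can every system be replaced by a $K$-system that attains the same set with the same discount factor? If so, how large must $K$ be?

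For $d=1$ the attained set is an interval, and two decisions suffice. For $d\ge2$ we show that the answer is exactly $\lceil\alpha^{1-d}\rceil$.

For deterministic systems the necessity of this number follows by counting sequences of decisions. Random transitions defeat such a count, since they produce infinite Minkowski sums, and they can reduce the number of decisions greatly. With $\alpha=\frac12$ and $d=10$, for example, a deterministic system needs 512 decisions to attain a ball, while a system with random transitions needs only two. Our main point is that for a typical convex body they give no reduction at all. We also determine all sets attained by $K$-systems when $d=2$.

## 2. Threshold Theorem

A *convex body* is a compact convex set with interior points. We give the bodies the Hausdorff metric $\delta$. A set of bodies is *residual* if it contains a countable intersection of dense open sets; such a set is dense. Throughout, $p=d-1$, $\mu$ is $p$-dimensional Hausdorff measure, and $h_C(u)=\max_{x\in C}u\cdot x$. Standard facts about convex sets may be found in [10].

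**Theorem 1:** *Let $d\ge2$.*

*(a) If $K\alpha^{d-1}\ge1$, every non-empty compact convex subset of $\mathbb R^d$ is attained by a deterministic $K$-system.*

*(b) There is a residual set $\mathcal G$ of convex bodies in $\mathbb R^d$, depending only on $d$, such that when $K\alpha^{d-1}<1$ no member of $\mathcal G$ is attained by any $K$-system.*

*Consequently, every system can be replaced by a $K$-system attaining the same set if and only if $K\ge\alpha^{1-d}$.*

**Proof:** The last assertion follows from (a) and (b), because by (a) each member of $\mathcal G$ is attained by some system.

Part (a) is a direct construction. For (b) we use bodies that are extremely close to polytopes whose facets are small simplices. A simplex is a Minkowski sum only of homothetic copies of itself. Hence, near most facets, the sets $V_j$ reached at a later time must carry copies of that facet, enlarged on average to offset the discounting. Bounded sets have only a limited amount of surface on which to carry these copies.

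Part (a) is contained in the first lemma.

**Lemma 1.** *Let $K\alpha^p\ge1$, and let $P$ be a non-empty compact convex set in the ball of radius $r$ about the origin. Then $P$ is attained by a deterministic $K$-system with cost bound $c_dr$, where $c_d$ depends only on $d$.*

**Proof:** There is a map of $[0,1]$ onto $[0,1]^p$ that is Hölder continuous of order $1/p$ [9]. Follow it by spherical coordinates on the sphere of radius $r$, and then by the nearest-point map onto $P$, which does not increase distances. We obtain $\phi:[0,1]\to P$ with

$$|\phi(\theta)-\phi(\theta')|\le cr|\theta-\theta'|^{1/p},$$

where $c$ depends only on $d$. The range of $\phi$ contains $\partial P$, since an outward normal ray from any boundary point meets the sphere.

Take as states the closed $K$-adic subintervals of $[0,1]$, beginning with $[0,1]$. In an interval $J$ of length $K^{-t}$, decision $k$ leads to the $k$-th subinterval $J'$ at cost

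$$\alpha^{-t}\big(\phi(\min J')-\phi(\min J)\big).$$

This has norm at most $cr(K\alpha^p)^{-t/p}\le cr$. Add $\phi(0)$ to the costs in the initial state.

Along any sequence of decisions the discounted cost telescopes to $\phi(\theta)$, where $\theta$ is the common point of the intervals visited. Thus $\partial P\subset V_0\subset P$, and convexity gives $V_0=P$. ∎

For (b) we need some notation. Put $\gamma=1/(4d^3)$. For a compact convex set $C$, a unit vector $u$ and $\rho>0$, define the *cap*

$$C(u,\rho)=\{x\in C:u\cdot x\ge h_C(u)-\rho\}.$$

Let $\Pi$ be a $d$-dimensional simplicial polytope, that is, one whose facets are simplices. For a facet $T$, let $u_T$ be its outer unit normal. Let $b_1,\dots,b_d$ be its barycentric coordinates, extended to affine functions on $\mathbb R^d$ that are constant in the direction $u_T$. Finally, let $\lambda_T(C)$ be the largest $\lambda\ge0$ such that the orthogonal projection of $C$ on the hyperplane of $T$ contains a translate of $\lambda T$.

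**Lemma 2.** *Let $C=x_0+\sum_s a_sC_s$, where the countably many $C_s$ are uniformly bounded non-empty compact convex sets, $a_s\ge0$ and $\sum a_s<\infty$. Suppose that*

$$\min_C b_l\ge-\gamma,\qquad \max_C b_l\ge1-\gamma,\qquad l=1,\dots,d.$$

*Then $\sum_s a_s\lambda_T(C_s)\ge\frac12$.*

**Proof:** For a compact convex set $D$, let $\underline b_l$ and $\overline b_l$ be the minimum and maximum of $b_l$ on $D$. Put

$$\Lambda(D)=1-\sum_l\underline b_l,\qquad e_l(D)=\Lambda(D)-(\overline b_l-\underline b_l),\qquad e(D)=\sum_l e_l(D).$$

The functions $\beta_l=b_l-\underline b_l$ are non-negative on $D$ and sum identically to $\Lambda$. Hence $e_l\ge0$ and $\max_D\beta_l=\Lambda-e_l\ge\Lambda-e$. We claim that

$$\lambda_T(D)\ge\Lambda(D)-d\,e(D).\tag{2}$$

We may suppose that the right side is positive. The inequalities $\beta_l\ge e$, $l=1,\dots,d$, then define a translate $T'$ of $(\Lambda-de)T$ in the hyperplane of $T$. Up to a positive factor and an additive constant, every non-constant affine function on this hyperplane has the form $f=\sum t_l\beta_l$ with $\min t_l=0$ and $\max t_l=1$. For such a function,

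$$\max_D f\ge\Lambda-e\ge\max_{T'}f.$$

So $T'$ lies in the projection of $D$, which proves (2).

Both $\Lambda$ and $e$ are translation invariant and are linear combinations of values of the support function. By (2), therefore,

$$\sum_s a_s\lambda_T(C_s)\ge\Lambda(C)-d\,e(C).$$

For the set $C$ we have $e_l=(1-\overline b_l)-\sum_{i\ne l}\underline b_i\le d\gamma$, so $e\le d^2\gamma$. Evaluating at a point where $b_l\ge1-\gamma$ gives $\sum_{i\ne l}\underline b_i\le\gamma$. Summing over $l$ gives $\sum_i\underline b_i\le2\gamma$, so $\Lambda\ge1-2\gamma$. Finally, $1-2\gamma-d^3\gamma\ge\frac12$. ∎

For each $\Pi$ we now fix a number $\rho=\rho(\Pi)\in(0,1)$ so small that the following hold for every facet $T$:

- (i) $\rho<1-u_T\cdot u_{T'}$ for every other facet $T'$;
- (ii) each $b_l$ changes by at most $\gamma/2$ between points at distance at most $\rho$;
- (iii) if $\operatorname{dist}(x,\Pi)\le\rho$ and $u_T\cdot x\ge h_\Pi(u_T)-2\rho$, then $b_l(x)\ge-\gamma$ for all $l$.

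Condition (iii) can be met because the compact set of such points $x$ decreases to $T$ as $\rho\downarrow0$.

**Lemma 3.** *Let $V$ be a non-empty compact convex set in the ball of radius $M\ge1$ about the origin, and let $\kappa_d$ be the volume of the unit ball. Then*

$$\sum_T\lambda_T\big(V(u_T,\rho)\big)^p\,\mu(T)\le A,\qquad\text{where } A=3^d\kappa_dM^p.$$

**Proof:** Put $Z_T=\{x+tu_T:x\in V(u_T,\rho),\ M\le t\le2M\}$. This set lies in the ball of radius $3M$, and its volume is at least $M\lambda_T(V(u_T,\rho))^p\mu(T)$. It is therefore enough to show that the $Z_T$ are disjoint.

Suppose that $x+tu=x'+t'u'$ belongs to two of them. The definition of the caps gives

$$-2\rho\le(u-u')\cdot(x-x')=-(t+t')(1-u\cdot u')\le-2(1-u\cdot u'),$$

contrary to (i). ∎

Define $\mathcal G$ to be the set of strictly convex bodies $P$ for which there are simplicial polytopes $\Pi_1,\Pi_2,\dots$ with

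$$\delta(P,\Pi_m)<\rho(\Pi_m)^2/m.\tag{3}$$

For each $m$, the bodies that admit such a $\Pi_m$ form an open set. This set contains all simplicial polytopes, so it is dense. The strictly convex bodies form a residual set [6]. Hence $\mathcal G$ is residual.

A *path* of length $|s|=t$ is a sequence $s=(i_0,k_0,\dots,k_{t-1},i_t)$ of states and decisions with $i_0=0$. Its weight $q(s)$ is the product of its transition probabilities, and we write $V_s$ for $V_{i_t}$. Put

$$N_n=\sum_{|s|=n}q(s).$$

These numbers do not decrease with $n$, and $N_n\le K^n$ in a $K$-system. Part (b) is thus a consequence of the next lemma, which needs no common bound on the $K_i$.

**Lemma 4.** *Suppose that a system with cost bound $W$ attains $P\in\mathcal G$. Let $M=\max\{1,W/(1-\alpha)\}$, and let $A$ be as in Lemma 3. Then*

$$N_n\alpha^{np}\ge\frac{\mu(\partial P)}{2^dA},\qquad n=1,2,\dots.$$

**Proof:** Fix $n$ with $N_n<\infty$, and fix $\eta>0$. Every $V_j$ lies in the ball of radius $M$ about the origin.

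*Step 1: a finite cover of $\partial P$.* The paths of length less than $n$ have finite total weight. Since $I$ is denumerable, there is a finite set $F$ of states, containing $0$, such that those of these paths that end outside $F$ have total weight less than $\eta$.

Stop the process at time $n$ or on first leaving $F$, whichever comes earlier. Let $\sigma$ range over the finitely many assignments of one decision to each state of $F$. Let $S(\sigma)$ be the set of stopped paths whose decisions agree with $\sigma$. The weights of these paths sum to one.

The cost vectors of the rules that follow $\sigma$ until stopping form the compact convex set

$$Q_\sigma=c_\sigma+\sum_{s\in S(\sigma)}a_sV_s\subset P,\qquad a_s=\alpha^{|s|}q(s),$$

where $c_\sigma$ is the expected discounted cost before stopping. Since $P$ is strictly convex, each of its boundary points is the unique maximizer of a linear function. It is therefore the cost vector of a non-randomized stationary rule. Hence the $Q_\sigma$ cover $\partial P$.

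*Step 2: most facets are governed by a single $\sigma$.* Take $\Pi_m$ as in (3), and put $\epsilon_m=\delta(P,\Pi_m)$. Let $\pi_m:\partial\Pi_m\to\partial P$ be radial projection from a fixed interior point of $P$. For large $m$ the boundaries $\partial\Pi_m$ lie between two fixed spheres about that point. So there is a constant $c$, depending only on $P$, such that

$$|\pi_m(z)-z|\le c\epsilon_m,\qquad \mu(\pi_m^{-1}G)\le c\,\mu(G)$$

for all $z\in\partial\Pi_m$ and all Borel sets $G\subset\partial P$.

The largest diameter of a facet of $\Pi_m$ tends to zero. Otherwise, segments in $\partial\Pi_m$ would converge along a subsequence to a segment in $\partial P$.

Given $\zeta>0$, choose disjoint compact sets $G_\sigma\subset Q_\sigma\cap\partial P$ whose union $G$ satisfies $\mu(\partial P\setminus G)<\zeta$. These sets are at positive distances from one another. For large $m$, therefore, the image under $\pi_m$ of any facet meets at most one of them.

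Call a facet $T$ *good* if each of its corners $\{z\in T:b_l(z)\ge1-\gamma/2\}$ contains a point $z_l$ with $\pi_m(z_l)\in G$. For a good facet, the points $x_l=\pi_m(z_l)$, $l=1,\dots,d$, all lie in one set $Q_\sigma$.

A corner has area $(\gamma/2)^p\mu(T)$. So the facets that are not good have total area at most $c(2/\gamma)^p\zeta$. Fix $\zeta$ so that this is less than $\mu(\partial P)/4$. Since $\mu(\partial\Pi_m)\to\mu(\partial P)$, for large $m$ we have

$$\sum_{T\text{ good}}\mu(T)\ge\tfrac12\mu(\partial P).\tag{4}$$

*Step 3: copies of a good facet.* Write $\Pi$, $\epsilon$, $\rho$ for $\Pi_m$, $\epsilon_m$, $\rho(\Pi_m)$. Take $m$ so large that Step 2 applies and $m>c+2M(c+1)$. Since $\epsilon<\rho^2/m$ and $\rho<1$,

$$c\epsilon+2M(c+1)\epsilon/\rho<\rho.\tag{5}$$

Let $T$ be good, with $\sigma$, $z_l$, $x_l$ as above, and put $u=u_T$. Then

$$h_\Pi(u)-c\epsilon\le u\cdot x_l\le h_{Q_\sigma}(u)\le h_\Pi(u)+\epsilon.\tag{6}$$

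We check that Lemma 2 applies to

$$C=c_\sigma+\sum_{s\in S(\sigma)}a_sV_s(u,\rho).$$

A point $x\in C$ lies in $P$, so it is within $\epsilon\le\rho$ of $\Pi$. Since $\sum a_s\le1$, (5) and (6) give

$$u\cdot x\ge h_{Q_\sigma}(u)-\rho\ge h_\Pi(u)-2\rho.$$

By (iii), every $b_l$ is at least $-\gamma$ on $C$.

Next write $x_l=c_\sigma+\sum a_sy_s$ with $y_s\in V_s$. By (6),

$$\sum_s a_s\big(h_{V_s}(u)-u\cdot y_s\big)\le(c+1)\epsilon.$$

Hence the coefficients $a_s$ of those $y_s$ that lie outside $V_s(u,\rho)$ sum to at most $(c+1)\epsilon/\rho$. Replace each such $y_s$ by a point of that cap. This produces a point of $C$ within $2M(c+1)\epsilon/\rho$ of $x_l$, and so, by (5), within $\rho$ of $z_l$. By (ii), $\max_Cb_l\ge1-\gamma$.

Put $\lambda_s(T)=\lambda_T(V_s(u_T,\rho))$ for every path $s$ and facet $T$. Lemma 2 now gives

$$\frac12\le\sum_{s\in S(\sigma)}\alpha^{|s|}q(s)\lambda_s(T).\tag{7}$$

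*Step 4: comparison of areas.* Apply Hölder's inequality to the terms of (7) with $|s|=n$, whose weights sum to at most one. For every good $T$ we obtain

$$\frac12\le\alpha^n\Big(\sum_{|s|=n}q(s)\lambda_s(T)^p\Big)^{1/p}+{\sum_s}'\,q(s)\lambda_s(T).$$

Here the first sum is over all paths of length $n$, and the second is over all shorter paths that end outside $F$. The right side no longer involves $\sigma$.

Take the norm $\|f\|=(\sum_T|f(T)|^p\mu(T))^{1/p}$. Lemma 3 says that $\|\lambda_s\|\le A^{1/p}$ for every $s$. By (4) and Minkowski's inequality,

$$\tfrac12\big(\tfrac12\mu(\partial P)\big)^{1/p}\le\alpha^n(N_nA)^{1/p}+\eta A^{1/p}.$$

Letting $\eta\to0$ proves the lemma, and with it Theorem 1. ∎

## 3. Sets Requiring Fewer Decisions

Particular sets may need far fewer decisions than the members of $\mathcal G$. We treat two cases completely, using the following constructions.

**Lemma 5.** *Let $K\ge2$. The family of sets attained by $K$-systems is closed under affine maps and under convex hulls of finite unions. If $P_n$ is attained by a $K$-system with cost bound $W_n>0$, and $W=\sum W_n<\infty$, then $\sum P_n$ is attained by a $K$-system.*

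**Proof:** A linear map may be applied to all the costs. Adding $(1-\alpha)x$ to every cost translates the attained set by $x$.

For the hull of two sets, divide the costs of both systems by $\alpha$, and add an initial state with a cost-free choice between them.

For the sum, multiply the costs of the $n$-th system by $W/(\alpha W_n)$. Add an initial state whose single, cost-free decision leads to that system with probability $W_n/W$. In the last two cases (1) gives the required set. ∎

In the plane, Theorem 1(a) covers $K\alpha\ge1$. In the remaining case the attained sets are exactly those whose edges account for the whole perimeter.

**Theorem 2:** *Let $d=2$, $K\ge2$ and $K\alpha<1$. A non-empty compact convex set is attained by a $K$-system if and only if its extreme points form a set of length zero.*

**Proof:** Let $L(C)$ be the length of the set of extreme points of $C$. It equals the perimeter of $C$ minus the sum, over unit vectors $u$, of the lengths of the faces with outer normal $u$. (A segment is counted twice in both terms.)

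Both terms are translation invariant and positively homogeneous, and both add under countable Minkowski sums. Also, an extreme point of the convex hull of finitely many compact convex sets is an extreme point of one of them. Hence (1) gives

$$L(V_i)\le\alpha\sum_k\sum_jq_{ij}(k)L(V_j)\le K\alpha\sup_jL(V_j).$$

The supremum is finite because the $V_j$ are uniformly bounded. So $K\alpha<1$ forces $L(V_i)=0$ for every $i$.

For the converse, recall the length measure of a planar convex set, which is the image of arc length under the normal map. It gives an additive, weakly continuous bijection between compact convex sets, up to translation, and finite measures $\nu$ on the circle with $\int u\,d\nu=0$. Call such measures *balanced*. Those carried by at most three points correspond to triangles, possibly degenerate.

If $L(P)=0$, the length measure $\nu$ of $P$ is purely atomic. For any non-zero atomic balanced measure, the origin lies in the convex hull of the atoms. By Carathéodory's theorem, such a measure dominates a non-zero balanced measure with at most three atoms.

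Subtract from $\nu$ a measure of this last kind whose mass is at least half the supremum of the possible masses, and repeat. Either the process ends, or the subtracted masses tend to zero. In both cases the final remainder dominates no such measure, so it is zero.

Thus $P$ is a translate of $\sum T_n$, where the $T_n$ are triangles containing the origin and having summable perimeters. Two successive binary choices attain $T_n$ with a cost bound proportional to its perimeter. Lemma 5 completes the proof. ∎

For smooth bodies, random transitions remove the dependence on the dimension.

**Theorem 3:** *Let $d\ge2$, and let $P$ be a convex body whose boundary is of class $C^\infty$ and has positive Gauss curvature. Then $P$ is attained by a $K$-system if and only if $K\alpha\ge1$. It is attained by a deterministic $K$-system if and only if $K\alpha^{d-1}\ge1$.*

**Proof:** In a deterministic system attaining $P$, each boundary point is the cost of a sequence of decisions. So $\partial P$ is covered by $K^n$ balls of radius $\alpha^nW/(1-\alpha)$. Since $\mu(\partial P)>0$, this requires $K\alpha^p\ge1$. The converse is Theorem 1(a).

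If any $K$-system attains $P$, then projecting its costs on a plane gives a $K$-system that attains a strictly convex planar body. The first half of the proof of Theorem 2 then gives $K\alpha\ge1$.

Now let $K\alpha\ge1$. For each direction $u_0$ we shall find a set $Q\subset P$, attained by a $K$-system, with $h_Q=h_P$ near $u_0$. By compactness of the sphere, $P$ is then the convex hull of finitely many such sets, and Lemma 5 applies.

After an affine change of coordinates we may assume that $u_0=(0,1)\in\mathbb R^p\times\mathbb R$, and that the smooth convex function $g(x)=h_P(x,1)$ has $g(0)=0$, $\nabla g(0)=0$ and identity Hessian at $0$. The origin is then a boundary point of $P$ whose only outer unit normal is $u_0$. Hence $h_P\ge c_0>0$ on the unit vectors with non-positive last coordinate.

Let $\chi$ be a smooth function of compact support that equals one for $|x|\le4d$. As $r\to0$, the function

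$$\chi(x)\big(r^{-2}g(rx)-\tfrac12|x|^2\big)$$

tends to zero with all its derivatives. Expand it on a fixed large cube in a Fourier series $\sum_\xi c_\xi\cos(\xi\cdot x+\theta_\xi)$ with $c_\xi\ge0$. For small $r$ we have $\sum c_\xi|\xi|^2\le\frac12$.

Subtract from each term its Taylor polynomial of degree one at the origin. These polynomials sum to zero. Then make each term convex by adding $\frac12c_\xi(\xi\cdot x)^2$, and take these quadratics out of $\frac12|x|^2$. What remains of $\frac12|x|^2$ has Hessian between $0$ and the identity, so it is a sum of $p$ squares. Rescaling, we obtain

$$g(x)=\sum_n\phi_n(v_n\cdot x)\qquad\text{for }|x|\le4dr,$$

where the $v_n$ are unit vectors and

$$\phi_n(0)=\phi_n'(0)=0,\qquad 0\le\phi_n''\le\beta_n,\qquad \sum_n\beta_n\le d.$$

Define

$$Q_n=\operatorname{conv}\big\{\big(\phi_n'(t)v_n,\ \phi_n(t)-t\phi_n'(t)\big):|t|\le r\big\},\qquad Q=\sum_nQ_n.$$

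Each $Q_n$ lies in a two-dimensional subspace, and its points $(y,z)$ satisfy $|y|\le\beta_nr$ and $-\beta_nr^2\le z\le0$. By Lemma 1 in dimension two, and by Lemma 5, a $K$-system attains $Q$.

It remains to compare support functions. We have

$$h_{Q_n}(x,1)=\max_{|t|\le r}\{\phi_n(t)+\phi_n'(t)(v_n\cdot x-t)\}\le\phi_n(v_n\cdot x),$$

with equality when $|x|\le r$. So $h_Q(x,1)\le g(x)$ for $|x|\le4dr$, with equality for $|x|\le r$.

For small $r$ we have $g(x)\ge|x|^2/4$ on the sphere $|x|=4dr$. Convexity then gives $g(x)\ge dr|x|\ge h_Q(x,1)$ outside that sphere. Finally, for small $r$, $h_Q\le2dr\le c_0\le h_P$ on the unit vectors with non-positive last coordinate. Thus $Q\subset P$, as required. ∎

## 4. Remarks

Theorem 2 has a direct meaning for constrained control. Suppose that one cost is minimized subject to an upper bound on another, in a $K$-system with $K\alpha<1$. The extreme points of the attained set form a closed set of length zero. So the optimal cost is an affine function of the bound in a neighborhood of almost every feasible bound. The inequality $K\alpha<1$ cannot be weakened, since a disc is attained when $K\alpha=1$.

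It is noted in [4] that the existence theorem carries over, suitably modified, to general state spaces. Theorems 2 and 3 do not. Let the first transition select a unit vector $v$ from the uniform distribution, and then offer a single choice between the costs $v$ and $-v$. This attains a ball with two decisions, for every $\alpha$ and $d$. We do not know how many decisions a typical body requires when $d\ge3$ and the state space is general. Nor do we have a complete description of the sets attained by denumerable $K$-systems when $d\ge3$ and $K\alpha^{d-1}<1$.

The closest earlier inverse result known to us is that of Lehrer, Solan and Solan [7]. They characterize the optimal cost of a finite system as a function of $\alpha$, with no restriction on the number of decisions. They also use closure constructions of the kind in Lemma 5. Majeed and Hutter [8] reduce a finite set of decisions to two by spreading each choice over several periods, which changes the time scale and the discount factor. Theorem 1 gives the exact limit to any reduction that keeps both the discount factor and the attained set.

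The use of indecomposable simplices against alternating Minkowski sums and convex hulls comes from work on the depth of polytopes. Valerdi [11] showed that no fixed depth produces all polytopes in dimension four, and [1] gives a three-dimensional result for a narrower model. The additivity of the circumscribed simplex, our $\Lambda$, is studied by Bakaev, Brunck and Yehudayoff [2], and Lemma 2 is a stability estimate built on it. Those lower bounds concern finite constructions. They do not yield Theorem 1(b), since by Lemma 5 every polytope is attained with two decisions for every $\alpha$.

In Theorem 3, the Fourier expansion into functions of one variable is the device of Barron [3]. Matching a smooth body locally by sums of simpler sets is suggested by Weil's work on zonoids [12].
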